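\documentclass[10pt, onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Wasserstein Soft Label Propagation: A Short Proof of the Generalization Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Asoodeh, Huang and Evans bounded the generalization error of Wasserstein propagation of one-dimensional distributions on graphs and hypergraphs by analyzing its algorithmic stability. We give a short proof that needs no stability analysis. Up to an additive constant, the squared Wasserstein cost is a linear functional of a bounded feature of the sample, and the spectral gap controls the norm of this functional. The theorem then follows from the concentration of a single sample mean. The resulting bound implies both original inequalities with their constants, and it holds for every sample size and every regularization parameter. Separately, we give a short proof of the stability estimate itself.
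\end{abstract}

\section{Introduction}
In many semi-supervised problems on networks, the label of a vertex is a histogram or a probability distribution. \emph{Wasserstein propagation} \cite{SRGB14} infers such \emph{soft labels} by asking adjacent vertices to carry distributions that are close in the sense of optimal transport. Gao, Asoodeh, Huang and Evans \cite{GAHE19} combined this idea with the Tikhonov regularization of \cite{BMN04} and extended it to hypergraphs. Their main theorem \cite[Theorem 5]{GAHE19} bounds the difference between the empirical and the expected risk for distributions on the real line.

The proof in \cite{GAHE19} solves a linear system for each quantile level and uses a maximum principle to show that the solutions form quantile functions. It then estimates how the inverse matrix and the data change when one sample is replaced, integrates over the levels, and applies the stability theory of Bousquet and Elisseeff (see \cite{BE02}). We know of no later proof of this theorem; the bounds in \cite{YGATL21} concern neural networks. The closest simplifications are for scalar labels in the transductive model. There, \cite{CMPR09} shortened the stability analysis of \cite{BMN04}, and \cite{EP09} replaced it, for classification, with a Rademacher bound. The analogous Rademacher bound for Hilbert-valued labels \cite[\S 4.3]{Mau16} requires a trace-class kernel. It does not apply directly here, since the graph kernel acts on quantile functions by multiples of the identity.

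In this work, we prove the theorem without comparing two training sets. We use only two facts about the learned labels: they lie in any ball about the origin that contains the data, and their total squared deviation from their mean is bounded. Expanding the square in the cost then reduces the theorem to the Cauchy--Schwarz inequality and a tail bound for one sample mean. Beyond elementary Hilbert space geometry, the only results we quote are the quantile formula for the Wasserstein distance and McDiarmid's inequality.

The individual devices are known. Quantile coordinates come from \cite{SRGB14,GAHE19} and the clique reduction from \cite{GAHE19}. Proving a maximum principle by projecting onto a convex set is classical (see \cite{DKS13}), and so is bounding a regularizer by comparison with the zero function (see \cite{BE02}). Squared losses have been treated as linear functionals of a sample mean in kernel and linear regression; see \cite{SJ19} and \cite[Lemma B.9]{BOF26}. Our contribution is to show that, after centering at the mean learned label, these devices yield the whole theorem of \cite{GAHE19}.

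The proof is complete at the end of Section~\ref{sec:bounds}. Since the stability estimate \cite[Proposition 3]{GAHE19} is of independent interest, Section~\ref{sec:stability} recovers it as well.

\subsection{Notation}
Throughout, $G=(V,E)$ is a connected graph on $n\ge 2$ vertices with edge weights $\omega_{uv}>0$. We write $L$ for its Laplacian and $\lambda_1$ for the smallest nonzero eigenvalue of $L$. Thus every $x\in\R^V$ with mean $\bar x$ satisfies
\begin{equation}\label{eq:gap}
\lambda_1\sum_{v\in V}(x_v-\bar x)^2\le x^\top Lx=\sum_{\{u,v\}\in E}\omega_{uv}(x_u-x_v)^2 .
\end{equation}
We fix a regularization parameter $\gamma>0$ and put
\[
\kappa\coloneqq\frac{1}{\gamma\lambda_1}.
\]
The set of probability distributions on $\R$ is $\cP(\R)$, and $W_2$ is the $2$-Wasserstein distance. We let $\cH=L^2(0,1)$. The standard basis vectors of $\R^V$ are $e_v$. For $x\in\R^V$ and $y\in\cH$, we write $xy$ for $(x_vy)_{v\in V}\in\cH^V$. Direct sums carry their Hilbert norm.

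\section{Label Propagation on Graphs and Hypergraphs}
Let $S$ consist of $m$ independent samples $(v_i,\mu_i)$ from a distribution $D$ on $V\times\cP(\R)$; vertices may repeat. The learned map $f_S$ is the solution of
\begin{equation}\label{eq:tikhonov}
\min_{f:V\to\cP(\R)}\ \frac1m\sum_{i=1}^m W_2^2\big(f(v_i),\mu_i\big)+\gamma\sum_{\{u,v\}\in E}\omega_{uv}W_2^2\big(f(u),f(v)\big).
\end{equation}
On a hypergraph $(V,\mathcal E)$, the sum over edges is replaced with $\sum_{F\in\mathcal E}\mathsf{bar}(F)$, where
\[
\mathsf{bar}(F)\coloneqq\inf_{\nu\in\cP(\R)}\frac1{|F|}\sum_{v\in F}W_2^2\big(f(v),\nu\big).
\]
In both cases, the empirical and expected risks of a map $f$ are
\[
R_m(f)\coloneqq\frac1m\sum_{i=1}^mW_2^2\big(f(v_i),\mu_i\big),\qquad
R_D(f)\coloneqq\Ex_{(v,\mu)\sim D}\,W_2^2\big(f(v),\mu\big).
\]
Our only assumption on $D$ is that, for some $B>0$, the labels almost surely satisfy
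\begin{equation}\label{eq:moment}
\int_\R t^2\,\mathrm d\mu(t)\le B^2 .
\end{equation}
We put $M\coloneqq4B^2$. In \cite{GAHE19}, the labels lie in a \emph{dominated quantile class}: their quantile functions satisfy $|F_\mu^{-1}|\le\phi$ for a fixed $\phi\in\cH$. The integral in \eqref{eq:moment} equals $\|F_\mu^{-1}\|^2$, so that assumption gives \eqref{eq:moment} with $B=\|\phi\|$, and $M$ is then the constant used there. (If $\phi=0$, both risks vanish.)

\section{Quantile and Clique Representations}
Let $\cQ\subset\cH$ be the closed convex cone of functions that agree almost everywhere with a non-decreasing function. The map $\mu\mapsto F_\mu^{-1}$ is a bijection from the distributions with finite second moment onto $\cQ$, and \cite[Theorem 2.18]{Vil03}
\[
W_2(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\| .
\]
By connectivity, a map $f$ with finite objective has finite second moments at all vertices. Writing $q_v=F_{f(v)}^{-1}$ and $y_i=F_{\mu_i}^{-1}$, we can therefore restate \eqref{eq:tikhonov} as the minimization over $\cQ^V$ of
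\begin{equation}\label{eq:J}
J(q)\coloneqq\frac1m\sum_{i=1}^m\|q_{v_i}-y_i\|^2+\gamma\sum_{\{u,v\}\in E}\omega_{uv}\|q_u-q_v\|^2 .
\end{equation}
By \eqref{eq:moment}, the data $y_i$ lie in the closed convex set
\[
K\coloneqq\{y\in\cQ:\|y\|\le B\}.
\]

Hypergraphs need no separate treatment, as observed in \cite{GAHE19}. The mean of $(q_v)_{v\in F}$ belongs to $\cQ$, so it attains the infimum defining $\mathsf{bar}(F)$. The pairwise formula for a variance gives
\[
\mathsf{bar}(F)=\frac1{|F|^2}\sum_{\{u,v\}\subset F}\|q_u-q_v\|^2 .
\]
The hypergraph objective is thus \eqref{eq:J} for the \emph{clique representation}, the graph with weights $\omega_{uv}=\sum_{F\in\mathcal E:\,u,v\in F}|F|^{-2}$. Everything below applies to a connected hypergraph, with $\lambda_1$ the spectral gap of this graph.

\section{Generalization Bounds by Linearizing the Cost}\label{sec:bounds}
We first recall a standard tail bound for sample means, and then reduce the generalization error to it.

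\subsection{Concentration in Hilbert Space}
McDiarmid's inequality \cite[Lemma 1.2]{McD89} concerns a measurable function $Z$ of $m$ independent variables that changes by at most $c$ when one variable is altered. It states that $\Prob\{Z\ge\Ex Z+s\}\le\exp(-2s^2/(mc^2))$ for $s>0$. We include the usual derivation of the following consequence, as in \cite[Proposition 12]{Bac09}.

\begin{lemma}[Hoeffding's Inequality in Hilbert Space]\label{lem:hoeffding}
Let $X_1,\dots,X_m$ be i.i.d.\ vectors of norm at most $r$ in a separable Hilbert space, and let $Z=\|\frac1m\sum_iX_i-\Ex X_1\|$. Then $\Prob\{Z>t\}\le2\exp(-mt^2/(8r^2))$ for all $t>0$.
\end{lemma}
\begin{proof}
We may assume $t\ge2r/\sqrt m$, since otherwise the bound exceeds $2e^{-1/2}>1$. Independence gives $\Ex Z^2\le r^2/m$, so $\Ex Z\le t/2$. Apply McDiarmid's inequality with $c=2r/m$ and $s=t/2$.
\end{proof}

\subsection{Generalization Bounds for Soft Labels}
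The next lemma contains all that we need to know about the algorithm.

\begin{lemma}[Range and Spread of the Learned Labels]\label{lem:range}
The functional $J$ has a unique minimizer $q$ on $\cH^V$. It lies in $K^V\subset\cQ^V$, and hence represents $f_S$. Its mean $a=\frac1n\sum_vq_v$ satisfies
\[
\sum_{v\in V}\|q_v-a\|^2\le\kappa B^2 .
\]
\end{lemma}
\begin{proof}
The quadratic part of $mJ$ has matrix $A=\sum_ie_{v_i}e_{v_i}^\top+m\gamma L$. This matrix is positive definite, because $x^\top Ax=0$ forces $x$ to be constant and to vanish at $v_1$. So $J$ has a unique minimizer $q$, which depends linearly on the $y_i$ and hence measurably on $S$.

The nearest-point projection of $\cH$ onto $K$ is $1$-Lipschitz and fixes each $y_i$. Applying it to all the $q_v$ increases no term of \eqref{eq:J}, so $q\in K^V$ by uniqueness.

Finally, apply \eqref{eq:gap} to $(q_v(s))_{v\in V}$ and integrate over $s\in(0,1)$. This gives $\gamma\lambda_1\sum_v\|q_v-a\|^2\le J(q)\le J(0)\le B^2$.
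\end{proof}

\begin{theorem}[Generalization Error]\label{thm:main}
Suppose that $D$ satisfies \eqref{eq:moment}. For all $m\ge1$, $\gamma>0$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\Prob_{S\sim D^m}\big\{|R_m(f_S)-R_D(f_S)|>\epsilon\big\}\le2\exp\left(-\frac{m\epsilon^2}{2M^2(5+8\kappa)}\right).
\end{equation}
Consequently, the inequalities
\begin{align}
\Prob_{S\sim D^m}\big\{|R_m(f_S)-R_D(f_S)|>\epsilon\big\}&\le\frac{64Mm\beta+8M^2}{m\epsilon^2},\label{eq:fraction}\\
\Prob_{S\sim D^m}\big\{|R_m(f_S)-R_D(f_S)|>\epsilon+\beta\big\}&\le2\exp\left(-\frac{m\epsilon^2}{2(m\beta+M)^2}\right)\label{eq:exponential}
\end{align}
hold for every $\beta\ge\beta_0\coloneqq M(2+4\kappa)/m$. In particular, for any $0<T<m\gamma\lambda_1$ they hold with
\begin{equation}\label{eq:beta}
\beta=M\left[\frac{3\sqrt{Tm}}{(m\gamma\lambda_1-T)^2}+\frac4{m\gamma\lambda_1-T}+\frac2m\right].
\end{equation}
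\end{theorem}
\begin{proof}
Dividing all quantile functions by $B$ divides $J$, both risks and $M$ by $B^2$. To prove \eqref{eq:main}, we may therefore take $B=1$ and $M=4$. Let $q$ and $a$ be as in Lemma~\ref{lem:range}. For $(v,y)\in V\times K$, expand the cost as
\begin{align*}
\|q_v-y\|^2&=\|a\|^2+\|y\|^2-2\langle a,y\rangle+\big(\|q_v\|^2-\|a\|^2\big)-2\langle q_v-a,y\rangle\\
&=\|a\|^2+\langle w,\Psi(v,y)\rangle,
\end{align*}
where the two vectors of $\R\oplus\cH\oplus\R^V\oplus\cH^V$ are
\[
\Psi(v,y)\coloneqq\big(\|y\|^2,\ y,\ e_v,\ e_vy\big),\qquad
w\coloneqq\Big(1,\ -2a,\ \big(\|q_u\|^2-\|a\|^2\big)_{u\in V},\ -2(q_u-a)_{u\in V}\Big).
\]
The map $\Psi$ does not depend on $S$, and $\|\Psi\|\le2$. Since $\|q_u\|\le1$ and $\|a\|\le1$, we have $\big|\|q_u\|^2-\|a\|^2\big|\le2\|q_u-a\|$. Lemma~\ref{lem:range} then gives
\[
\|w\|^2\le1+4+4\kappa+4\kappa=5+8\kappa .
\]
The term $\|a\|^2$ cancels in the difference of the risks. By the Cauchy--Schwarz inequality, for each training set,
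\[
|R_m(f_S)-R_D(f_S)|\le\sqrt{5+8\kappa}\ \Big\|\frac1m\sum_{i=1}^m\Psi(v_i,y_i)-\Ex_D\Psi\Big\| .
\]
Lemma~\ref{lem:hoeffding} with $r=2$ and $t=\epsilon/\sqrt{5+8\kappa}$ proves \eqref{eq:main}, as $8r^2=2M^2$.

It remains to compare constants. Let $\beta\ge\beta_0$. Then $M^2(5+8\kappa)\le M^2(3+4\kappa)^2\le(m\beta+M)^2$, which gives \eqref{eq:exponential}. Also $2M^2(5+8\kappa)\le5Mm\beta$, which gives \eqref{eq:fraction} because $2e^{-x}\le1/x$ for $x>0$. Finally, the last two terms of \eqref{eq:beta} already contribute at least $\beta_0$.
\end{proof}

\begin{remark}
With $B=\|\phi\|$, the statements \eqref{eq:fraction}--\eqref{eq:beta} are exactly the conclusion of \cite[Theorem 5]{GAHE19}. There, $T$ is the largest multiplicity of a vertex in $S$, and it is assumed that $T<m\gamma\lambda_1$, that $m\ge4$ and, for \eqref{eq:fraction}, that $m\ge8M^2/\epsilon^2$. The bound \eqref{eq:main} needs none of these conditions. Although that multiplicity depends on the sample, this causes no ambiguity here, since every admissible value of $T$ gives $\beta\ge\beta_0$.
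\end{remark}

\section{Algorithmic Stability}\label{sec:stability}
This section is not needed for Theorem~\ref{thm:main}. It shows that the same projection argument also yields \cite[Proposition 3]{GAHE19}, with $\beta_0$ in place of the larger constant \eqref{eq:beta}. The idea, a vector form of the domination principle of potential theory, is that one additional sample moves each learned label a fraction $O(1/m)$ of the way toward a point of $K$.

\begin{proposition}[Uniform Stability]\label{prop:stability}
Let $S$ and $S'$ be training sets of size $m\ge2$ that differ in one sample and whose labels satisfy \eqref{eq:moment}. For every $u\in V$ and every $\mu$ satisfying \eqref{eq:moment},
\[
\big|W_2^2\big(f_S(u),\mu\big)-W_2^2\big(f_{S'}(u),\mu\big)\big|\le\beta_0 .
\]
\end{proposition}
\begin{proof}
Put $\theta=(1+2\kappa)/m$. Let $(v,y)$ be the sample of $S$ that is replaced, and let $J_0$ be $J$ with the term $\frac1m\|q_v-y\|^2$ deleted. As in Lemma~\ref{lem:range}, $J_0$ is strictly convex and has a minimizer $p\in K^V$. Let $q$ and $A$ be the minimizer and the matrix for $S$. Subtracting the normal equations gives $A(q-p)=e_v(y-p_v)$, so
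\[
q-p=g\,(y-p_v),\qquad g\coloneqq A^{-1}e_v,\qquad g_v=g^\top Ag>0 .
\]
By \eqref{eq:gap}, $(g_v-g_{v_i})^2\le2\sum_u(g_u-\bar g)^2\le2\kappa\gamma\,g^\top Lg$. The Cauchy--Schwarz inequality then gives $g_v^2\le(1+2\kappa)(g_{v_i}^2+\gamma\,g^\top Lg)$. Averaging over $i$, we obtain $g_v^2\le\theta\,g^\top Ag$, that is, $g_v\le\theta$.

Now let $k=p+(q-p)/\theta$. Its value $k_v=p_v+(g_v/\theta)(y-p_v)$ lies in $K$ by convexity. The gradient of $J_0$ in each coordinate other than $v$ is affine and vanishes at $p$ and $q$, so it vanishes at $k$. Hence $k$ is the unique minimizer of $J_0$ among the maps with value $k_v$ at $v$. Projection onto $K$ preserves that value and does not increase $J_0$, so $k\in K^V$.

Thus $q=(1-\theta)p+\theta k$ with $k\in K^V$. Likewise, the minimizer for $S'$ is $q'=(1-\theta)p+\theta k'$, with the same $p$ and with $k'\in K^V$. It follows that $\|q_u-q_u'\|\le2B\theta$ for all $u$. The squared distance to a point of $K$ is $4B$-Lipschitz on $K$, so the two costs differ by at most $8B^2\theta=\beta_0$.
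\end{proof}

\section{Conclusion}
We derived the generalization bounds of \cite{GAHE19} from a projection, the spectral gap inequality and the concentration of one sample mean. The argument requires only bounded second moments and places no restriction on vertex multiplicities. At a fixed confidence level it gives a deviation of order $M\sqrt{(1+\kappa)/m}$, while the exponential bound \eqref{eq:exponential} gives at best $M(1+\kappa)/\sqrt m$. Like the original proof, it relies on the isometric embedding of one-dimensional distributions into a Hilbert space, and so it does not cover general distributions in higher dimensions.

\end{document}
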